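# UNIFORM CONVEXITY AND THE NUMBER OF OPTIMIZATION SUBPROBLEMS FOR MONOTONE EQUILIBRIUM PROBLEMS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the optimization subproblems over the feasible set that are needed to solve a monotone Lipschitz-type equilibrium problem inside the unit ball of a Banach space. The bifunction is known, and the feasible set is accessible only through the subproblems. Their objectives may be nonconvex, and the method may be randomized. In a smooth 2-uniformly convex space with constant $c$, the averaged iterates of the Popov subgradient extragradient algorithm have gap $O(1/(cN))$ after $N$ subproblems. For every $c\in(0,1]$, we construct a uniformly smooth space with this constant in which no method does better, up to an absolute factor, for any $N\ge 1/c$. Over $q$-uniformly convex spaces, $q>2$, the worst-case rate is $N^{-2/q}$. For a bounded linear monotone operator on an arbitrary Banach space, the optimal gap tends to zero if and only if the operator is uniformly convexifying.

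**Keywords.** Popov subgradient extragradient algorithm; Monotone equilibrium problem; Lower complexity bound; 2-uniformly convex Banach space; Uniformly convexifying operator.

**2020 Mathematics Subject Classification.** 90C33, 90C60, 47H05, 46B20.

## 1. INTRODUCTION

Let $E$ be a real Banach space with dual $E^*$ and closed unit ball $B_E$. Given a nonempty closed convex set $C\subset E$ and a bifunction $f:E\times E\to\mathbb R$, the Equilibrium Problem (EP) of Blum and Oettli [1] is to

$$\text{find } \bar x\in C \text{ with } f(\bar x,z)\ge 0 \text{ for all } z\in C. \tag{1.1}$$

For monotone $f$, the usual measure of the error of $x\in C$ is the gap

$$G(x)=\sup_{z\in C}f(z,x). \tag{1.2}$$

The extragradient method of Tran *et al.* [2] solves two optimization problems over $C$ per iteration, which is expensive when $C$ is complicated. Following the ideas of Popov [3], Censor *et al.* [4] and Malitsky and Semenov [5], Hieu [6] moved one of them to a half-space $T_n$. Ogbuisi [7] studied the weak convergence of this scheme for pseudomonotone $f$ in 2-uniformly convex, uniformly smooth spaces, where it reads

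$$\begin{cases} y_n=\arg\min_{y\in C}\{\lambda f(y_{n-1},y)+\frac12\phi(y,x_n)\},\\ x_{n+1}=\arg\min_{y\in T_n}\{\lambda f(y_n,y)+\frac12\phi(y,x_n)\}.\end{cases} \tag{1.3}$$

Here $\phi$ is the Lyapunov functional of $E$. The step size allowed in [7] is proportional to the 2-uniform convexity constant $c$. For monotone $f$, the resulting bound on the number of subproblems over $C$ is proportional to $1/c$. One may hope to avoid this loss, or to drop uniform convexity, by choosing better subproblems.

The known lower bounds do not settle this. Those of [8, 9, 10, 11] count evaluations of an unknown function or operator, and they say nothing once $f$ is known. The geometric characterization in [12] concerns online learning with unknown losses. Lower bounds on access to the feasible set have been proved for restricted subproblems, such as linear minimization [13, 14] and sparse projection [15], and the number of exact projections is studied in [16]. These last four papers treat convex minimization, which one unrestricted subproblem solves. Closest to our setting are the papers on games with best-response oracles, namely the lower bound of Hazan and Koren [17] and the upper bounds of Assos *et al.* [18]. Their oracles cannot solve proximal subproblems such as (1.3).

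The aim of this paper is to determine how much uniform convexity is needed when $f$ is known and each subproblem may minimize *any* weakly lower semicontinuous function over an unknown set $C\subset B_E$. We prove the following, with all lower bounds valid for randomized methods.

- For each $c$, there is a space satisfying the assumptions of [7] in which the rate $1/(cN)$ of the averaged scheme (1.3) is optimal up to an absolute factor, for $N\ge1/c$ (Theorem 4.4).
- For each $q>2$, the rate $N^{-2/q}$ is attainable for monotone Lipschitz-type problems in every $q$-uniformly convex space, and it is optimal in one such space (Theorem 4.5).
- For a bounded linear monotone operator on any Banach space, a rate that is uniform in $C$ exists exactly when the operator is uniformly convexifying (Theorem 4.6).

The upper bounds follow from standard arguments [7, 19]; our contribution is the lower bounds. They come from one construction, which hides an iterated rock-paper-scissors game among convex combinations of a triangular system of vectors. Triangular systems are a known obstruction in games [18, 20]. We also borrow the representation of tournaments by linear orders from McGarvey [21]. Our examples are in the spirit of the factorizations of the triangular matrix in [22, 23].

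## 2. PRELIMINARIES

The space $E$ is $q$-uniformly convex if its modulus of convexity is at least a positive multiple of $\varepsilon^q$. If $E$ is smooth, with normalized duality mapping $J$, we put

$$\phi(x,y)=\|x\|^2-2\langle Jy,x\rangle+\|y\|^2 .$$

The *2-uniform convexity constant* of $E$ is the largest $c$ such that $\phi(x,y)\ge c\|x-y\|^2$ for all $x,y$. Taking $y=0$ shows that $c\le1$.

For a continuous convex $\psi:E\to\mathbb R$ and a point $x$ with a designated subgradient $\xi\in\partial\psi(x)$, we write

$$D(z,x)=\psi(z)-\psi(x)-\langle\xi,z-x\rangle\ge0 .$$

The normal cone of $C$ at $y$ is denoted by $N_C(y)$. We use the sum rule for subdifferentials of continuous convex functions. We also use that such a function $h$ attains its minimum over $C$ at $y$ if and only if some $\zeta\in\partial h(y)$ satisfies $-\zeta\in N_C(y)$.

**Lemma 2.1.** [24] *In $\ell_p$, $1<p\le2$, one has $\phi(x,y)\ge(p-1)\|x-y\|^2$.*

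**Lemma 2.2.** [25] *If $E$ is $q$-uniformly convex and $\psi=\|\cdot\|^q$, there is $\mu>0$ such that $D(z,x)\ge\mu\|z-x\|^q$ for all $x,z$ and every choice of subgradient.*

**Lemma 2.3.** [26, Chapters 4 and 5] *Let $X=[X_0,X_1]_\vartheta$, $0<\vartheta<1$, be a complex interpolation space.*

i. *$\|x\|_X\le\|x\|_{X_0}^{1-\vartheta}\|x\|_{X_1}^{\vartheta}$ for $x\in X_0\cap X_1$.*

ii. *A bilinear form on $X_0\cap X_1$ of norm at most 1 for each of the two norms extends to $X$ with norm at most 1.*

iii. *An operator of norm $M_j$ from $\ell^2_{r_j}(X_j)$ to $\ell^2_{s_j}(X_j)$, $j=0,1$, has norm at most $M_0^{1-\vartheta}M_1^\vartheta$ from $\ell_r^2(X)$ to $\ell_s^2(X)$. Here $\ell^2_r(X)=X\oplus_rX$, $\frac1r=\frac{1-\vartheta}{r_0}+\frac\vartheta{r_1}$ and $\frac1s=\frac{1-\vartheta}{s_0}+\frac\vartheta{s_1}$.*

A bounded linear operator $A$ on $E$ is *uniformly convexifying* if $E$ has an equivalent norm $|\cdot|$ such that $\|Ax_n-Ay_n\|\to0$ whenever $|x_n|=|y_n|=1$ and $|x_n+y_n|\to2$.

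**Lemma 2.4.** [27, 28] *A bounded linear operator is uniformly convexifying if and only if all its ultrapowers are weakly compact.*

**Lemma 2.5.** [29] *Let $F$ be a Banach space. If a bounded linear operator $T:F\to F^*$ is not weakly compact, there are sequences $\{x_i\},\{z_j\}\subset B_F$ for which the two iterated limits of $\langle Tx_i,z_j\rangle$ exist and differ.*

## 3. PROPOSED MODEL AND METHODS

We consider bifunctions with the following properties.

**Condition M:**

(M1) $f(x,x)=0$ and $f(x,y)+f(y,x)\le0$ for all $x,y\in E$;

(M2) there is $L>0$ such that $f(x,z)-f(x,y)-f(y,z)\le\frac L2\|x-y\|^2+\frac L2\|y-z\|^2$ for all $x,y,z\in E$;

(M3) $f(x,\cdot)$ is convex and continuous for every $x\in E$.

A skew bilinear form $\omega$ of norm at most 1 satisfies Condition M with $L=1$, because the left side of (M2) equals $\omega(x-y,z-y)$. It is weakly continuous in each variable, and EP (1.1) has a solution on every polytope by the minimax theorem. Such problems therefore satisfy all the assumptions on $f$ and $C$ in [7].

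A set $C$ is *admissible* if it is a nonempty weakly compact convex subset of $B_E$. A *query* is a weakly lower semicontinuous function $h:E\to\mathbb R\cup\{+\infty\}$. An *oracle* for $C$ assigns to each query a minimizer $y$ of $h$ over $C$. If $h$ is finite, convex and continuous, the oracle also returns some $\zeta\in\partial h(y)$ with $-\zeta\in N_C(y)$.

A *deterministic method* knows $E$ and $f$. It chooses each query, and finally an output $\hat x\in E$, as an arbitrary function of the previous answers. A *randomized method* is a family of deterministic methods indexed by a probability space. Thus a projection, a proximal step, a linear minimization or a membership test costs one query. Every computation that does not involve $C$ is free.

Let $\mathcal E_N(f)$, $N\ge1$, be the infimum of the numbers $\varepsilon$ for which some randomized method with at most $N$ queries has the following property: for every admissible $C$ and every oracle for $C$, there is an event of probability at least $2/3$ on which $\hat x\in C$ and $G(\hat x)\le\varepsilon$.

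Our upper bounds are deterministic and use two known methods. The first is the algorithm of [7], for smooth 2-uniformly convex $E$.

**Algorithm 3.1.** *Initialization:* Take $\lambda>0$, obtain $y_0\in C$ by one query, and let $x_1$ minimize $\lambda f(y_0,\cdot)+\frac12\phi(\cdot,0)$ over $C$.

*Step 1.* For $n\ge1$, compute $y_n$ by (1.3). Write the returned subgradient as $\lambda w_n+Jy_n-Jx_n$, where $w_n\in\partial f(y_{n-1},\cdot)(y_n)$, and put

$$T_n=\{z\in E:\langle Jx_n-\lambda w_n-Jy_n,z-y_n\rangle\le0\}.$$

*Step 2.* Compute $x_{n+1}$ by (1.3).

This choice of $w_n$ guarantees that $C\subset T_n$. The points $y_1,\dots,y_n$ cost $n+2$ queries.

The second is the extragradient method [2, 19] with a continuous convex regularizer $\psi\ge\psi(0)=0$.

**Algorithm 3.2.** *Initialization:* Take $\lambda>0$, $x_1=0$ and $\xi_1=0$.

*Step 1.* For $n\ge1$, let $y_n$ minimize $\lambda f(x_n,\cdot)+\psi-\xi_n$ over $C$. Write the returned subgradient as $\lambda w_n+\xi_n'-\xi_n$, where $w_n\in\partial f(x_n,\cdot)(y_n)$ and $\xi_n'\in\partial\psi(y_n)$.

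*Step 2.* Let $x_{n+1}$ minimize $\lambda f(y_n,\cdot)+\psi-\xi_n$ over $C$, and obtain $\xi_{n+1}\in\partial\psi(x_{n+1})$ in the same way.

Here $y_1,\dots,y_n$ cost $2n-1$ queries. Both algorithms output $\bar y_n=\frac1n(y_1+\dots+y_n)$. By (M3),

$$f(z,\bar y_n)\le\frac1n\sum_{i=1}^nf(z,y_i). \tag{3.1}$$

## 4. MAIN RESULTS

We begin with the estimate behind the upper bounds, a variant of [7, Lemma 4.1]. For Algorithm 3.1, put $\psi=\frac12\|\cdot\|^2$, $\xi_n=Jx_n$, $\xi_n'=Jy_n$ and $v_n=y_{n-1}$. For Algorithm 3.2, put $v_n=x_n$ and $T_n=C$. The designated subgradients at $x_n$ and $y_n$ are $\xi_n$ and $\xi_n'$.

**Lemma 4.1.** *Under Condition M, both algorithms satisfy, for all $z\in C$,*

$$\lambda f(z,y_n)\le D(z,x_n)-D(z,x_{n+1})-D(y_n,x_n)-D(x_{n+1},y_n)+\lambda\Gamma_n, \tag{4.1}$$

*where $\Gamma_n=f(v_n,x_{n+1})-f(v_n,y_n)-f(y_n,x_{n+1})$.*

*Proof.* Since $z\in T_n$, the optimality condition for $x_{n+1}$ gives

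$$\lambda\big(f(y_n,z)-f(y_n,x_{n+1})\big)\ge\langle\xi_n-\xi_{n+1},z-x_{n+1}\rangle=D(z,x_{n+1})+D(x_{n+1},x_n)-D(z,x_n).$$

Since $\xi_n-\lambda w_n-\xi_n'\in N_{T_n}(y_n)$ and $x_{n+1}\in T_n$,

$$\lambda\big(f(v_n,x_{n+1})-f(v_n,y_n)\big)\ge\langle\xi_n-\xi_n',x_{n+1}-y_n\rangle=D(x_{n+1},y_n)+D(y_n,x_n)-D(x_{n+1},x_n).$$

Add the two inequalities and use $f(z,y_n)\le-f(y_n,z)$. □

Next we construct the game. Let $\Sigma=\mathbb Z_3\times\{1,\dots,24\}$, an alphabet of 72 letters. The first component $[s]$ of a letter $s$ is its *class*. Put

$$K(s,r)=\begin{cases}1,&[s]=[r]+1,\\-1,&[s]=[r]-1,\\0,&[s]=[r].\end{cases}$$

Fix $d\ge1$. For distinct words $\sigma,\tau\in\Sigma^d$, let $W(\sigma,\tau)=K(\sigma_j,\tau_j)$, where $j$ is the first place at which they differ. Put $W(\sigma,\sigma)=0$. We write $t\preceq\sigma$ if the word $t$ is a prefix of $\sigma$, and $ts$ for $t$ followed by the letter $s$.

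**Lemma 4.2.** *There are nonempty polytopes $P_t$ of probability vectors on $\Sigma^d$, indexed by the words of length $1\le|t|\le d$, with the following properties.*

i. *If $t\preceq\sigma\in\Sigma^d$, then $P_\sigma\subset P_t$, and $P_\sigma$ contains the unit mass at $\sigma$.*

ii. *Let $0\le|t|<d$ and $\pi\in\bigcup_{r\in\Sigma}P_{tr}$. There is a letter $s$ such that every $\sigma\in\Sigma^d$ with $ts\preceq\sigma$ satisfies*

$$\pi\in P_\sigma\qquad\text{and}\qquad\sum_\tau W(\sigma,\tau)\pi_\tau\ge\frac1{20}.$$

*Proof.* For a word $t$ of length $l-1<d$ and a letter $s$, define $g_{ts}:\Sigma^d\to\mathbb R$ by

$$g_{ts}(\tau)=\begin{cases}K(s,\tau_l)-\frac12|K(s,\tau_l)|,&\text{if } t\preceq\tau,\\ K(t_j,\tau_j)-\frac1{20},&\text{if $\tau$ first differs from $t$ at a place } j<l.\end{cases}$$

Let $P_t$ consist of the probability vectors $\pi$ with $\langle g_v,\pi\rangle\ge0$ for every nonempty $v\preceq t$.

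i. The inclusion holds by definition. The second claim holds because $g_v(\sigma)=0$ whenever $v\preceq\sigma$.

ii. Let $l=|t|+1$. For $a\in\mathbb Z_3$, let $m_a$ be the $\pi$-mass of the set $\{\tau:t\preceq\tau,\ [\tau_l]=a\}$. For every letter $r$ of class $a$,

$$\langle g_{tr},\pi\rangle=\kappa+\tfrac12m_{a-1}-\tfrac32m_{a+1}, \tag{4.2}$$

where $\kappa$ does not depend on $r$. Choose a class $a$ that maximizes (4.2). Comparison with the class $a+1$ gives

$$\tfrac12m_{a-1}-\tfrac32m_{a+1}\ge\tfrac12m_a-\tfrac32m_{a-1},$$

and hence $m_{a-1}\ge m_a/4$. Choose a letter $s$ of class $a$ such that $\{\tau:ts\preceq\tau\}$ has mass at most $m_a/24$. Since $\pi$ belongs to some $P_{tr}$, the maximality of $a$ gives $\langle g_{ts},\pi\rangle\ge0$ and $\pi\in P_{ts}$.

Let $ts\preceq\sigma$. Let $g$ be either $W(\sigma,\cdot)-\frac1{20}$ or $g_v$ for some $v\preceq\sigma$ with $|v|>l$. In both cases,

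- $g(\tau)-g_{ts}(\tau)=0$ if $\tau$ does not extend $t$;
- $g(\tau)-g_{ts}(\tau)=\frac12|K(s,\tau_l)|-\frac1{20}$ if $\tau$ extends $t$ but not $ts$;
- $g(\tau)-g_{ts}(\tau)\ge-\frac32$ if $\tau$ extends $ts$.

Therefore

$$\langle g-g_{ts},\pi\rangle\ge\frac9{20}m_{a-1}-\frac1{20}m_a-\frac32\cdot\frac{m_a}{24}\ge\Big(\frac9{80}-\frac4{80}-\frac5{80}\Big)m_a=0 .$$

Thus $\langle g,\pi\rangle\ge0$ for each such $g$, which proves both claims. □

The next proposition turns a long triangular system into a lower bound.

**Proposition 4.3.** *Let $f$ be a bifunction on a Banach space $E$, and let $\theta>0$, $\eta\ge0$ and $m\ge2^{2000N}$. Suppose that $u_1,\dots,u_m\in B_E$ satisfy*

$$f\Big(\sum_i\alpha_iu_i,\sum_j\beta_ju_j\Big)\ge\theta\sum_{i,j}\alpha_i\beta_j\operatorname{sgn}(i-j)-\eta \tag{4.3}$$

*for all probability vectors $\alpha,\beta$. Then $\mathcal E_N(f)\ge\theta/360-\eta$. This holds even if only polytopes are admitted as feasible sets.*

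*Proof.* Put $d=144(N+1)$. Since $72<2^{6.5}$, we have $6\cdot72^d\le2^{3+936(N+1)}\le m$.

First, we embed the game. Consider six linear orders on $\Sigma$. For each $a\in\mathbb Z_3$, arrange the classes as $a<a+1<a+2$, and order the letters within each class either increasingly or decreasingly. Extend the six orders lexicographically to $\Sigma^d$. Let $\operatorname{sgn}_k(\sigma,\tau)$ be $1$, $0$ or $-1$ according as $\sigma$ is above, equal to or below $\tau$ in the $k$-th order.

If $[s]=[r]+1$, then $s$ is above $r$ in four of the orders and below it in two. If $s\ne r$ have the same class, each is above the other in three orders. Hence

$$\sum_{k=1}^6\operatorname{sgn}_k(\sigma,\tau)=2W(\sigma,\tau).$$

Order the pairs $(k,\sigma)\in\{1,\dots,6\}\times\Sigma^d$ first by $k$ and then by the $k$-th order. This identifies them with $1,\dots,6\cdot72^d$. Put

$$b_\sigma=\frac16\sum_{k=1}^6u_{(k,\sigma)},\qquad b(\pi)=\sum_\tau\pi_\tau b_\tau,\qquad C_t=b(P_t).$$

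Each $C_t$ is a polytope in $B_E$, and $b_\sigma\in C_\sigma$. Among the 36 comparisons of $(k,\sigma)$ with $(k',\tau)$, those with $k\ne k'$ cancel in pairs. So (4.3) gives

$$f(b_\sigma,b(\pi))\ge\frac\theta{18}\sum_\tau W(\sigma,\tau)\pi_\tau-\eta. \tag{4.4}$$

Next, we define the oracles. Let $h$ be a query and let $0\le|t|<d$. Choose a minimizer $\pi$ of the lower semicontinuous function $h\circ b$ over the compact set $\bigcup_rP_{tr}$. Let $s=s(t,h)$ be a letter given by Lemma 4.2 ii, and put $y=y(t,h)=b(\pi)$. Then $y$ belongs to $C_{ts}$ and minimizes $h$ there. If $h$ is finite, convex and continuous, also fix $\zeta(t,h)\in\partial h(y)$ with $-\zeta(t,h)\in N_{C_{ts}}(y)$.

For every $\sigma\succeq ts$ we have $y\in C_\sigma\subset C_{ts}$, so these data are a valid answer for $C_\sigma$. By (4.4) and Lemma 4.2 ii,

$$f(b_\sigma,y(t,h))\ge\frac\theta{360}-\eta. \tag{4.5}$$

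For $|t|\ge d$, let $s(t,h)$ be a fixed letter.

The oracle for $C_\sigma$ answers $h$ as follows. It looks for the least $l\le d$ such that

$$\sigma_l=s(\sigma_1\cdots\sigma_{l-1},h), \tag{4.6}$$

and returns the data attached to $(\sigma_1\cdots\sigma_{l-1},h)$. If there is no such $l$, it returns a fixed valid answer.

Finally, fix a deterministic method with $N$ queries $h_1,\dots,h_N$ and output $\hat x$. Append the query $h_{N+1}=\|\cdot-\hat x\|$. Let $\sigma_1,\sigma_2,\dots$ be independent uniformly distributed letters, and run the method on $C_\sigma$, where $\sigma=\sigma_1\cdots\sigma_d$.

Put $l_0=0$. Let $l_k$ be the larger of $l_{k-1}$ and the least $l\ge1$ that satisfies (4.6) with $h=h_k$. By induction, $l_k$ is a stopping time, and the first $l_k$ letters determine the first $k$ answers and hence $h_{k+1}$. Each subsequent letter satisfies (4.6) for $h_{k+1}$ with conditional probability $1/72$. Thus $\mathbb E(l_{k+1}-l_k)\le72$, and $\mathbb E\,l_{N+1}\le d/2$. By Markov's inequality, $l_{N+1}\le d$ with probability at least $1/2$.

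On this event, either $\hat x\notin C_\sigma$, or the last answer is $\hat x$ and (4.5) gives $G(\hat x)\ge\theta/360-\eta$. So for $\varepsilon<\theta/360-\eta$, every deterministic method succeeds on at most half of the finitely many instances $\sigma$. By averaging, no randomized method succeeds on each instance with probability $2/3$. □

We can now show that the dependence on $c$ cannot be improved.

**Theorem 4.4.** *Let $0<c\le1$.*

i. *Let $E$ be smooth and 2-uniformly convex with constant $c$, and let $f$ satisfy Condition M. For every admissible $C$, Algorithm 3.1 with $\lambda=c/(4L)$ satisfies $G(\bar y_n)\le12L/(cn)$. Moreover,*

$$\mathcal E_N(f)\le36L\min\Big\{1,\frac1{cN}\Big\}\quad\text{for all }N\ge1.$$

ii. *There is a uniformly smooth space $E_c$ with 2-uniform convexity constant $c$ and a weakly sequentially continuous duality mapping, together with a skew bilinear form $\omega$ on $E_c$ of norm at most 1, such that*

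$$\mathcal E_N(\omega)\ge10^{-7}\min\Big\{1,\frac1{cN}\Big\}\quad\text{for all }N\ge1.$$

*Proof.* i. Here $D=\phi/2$. By (M2) and the definition of $c$,

$$2\lambda\Gamma_n\le\frac c4\big(\|y_{n-1}-y_n\|^2+\|y_n-x_{n+1}\|^2\big)\le\tfrac12\phi(x_n,y_{n-1})+\tfrac12\phi(y_n,x_n)+\tfrac14\phi(x_{n+1},y_n).$$

Put $V_n=\phi(z,x_n)+\frac12\phi(x_n,y_{n-1})$. Then (4.1) gives $2\lambda f(z,y_n)\le V_n-V_{n+1}$. Since $z,x_1,y_0\in B_E$, we have $V_1\le6$, and (3.1) yields $G(\bar y_n)\le12L/(cn)$. For $N\ge3$, the choice $n=N-2\ge N/3$ gives $\mathcal E_N(f)\le36L/(cN)$.

If $y$ minimizes $f(0,\cdot)$ over $C$, then (M1) and (M2) give, for $z\in C$,

$$f(z,y)\le-f(y,z)\le\tfrac L2\big(\|y\|^2+\|y-z\|^2\big)\le\tfrac52L .$$

This costs one query and covers the cases $N\le2$ and $cN\le1$.

ii. Let $p=1+c$, $k=\lceil1/c\rceil$ and $I=\{1,\dots,2^k\}$. Let $E_c$ be the $\ell_2$-sum of copies of $\ell_p(I)$, one for each finite word $t$ over $I$, including the empty word. We write $x=(x_t)$, $x_t=(x_{t,i})_{i\in I}$, and denote the unit vectors by $e_{t,i}$.

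As an $\ell_2$-sum of copies of one uniformly smooth space, $E_c$ is uniformly smooth. Its duality mapping preserves norms and acts continuously on each finite-dimensional block separately, so it is weakly sequentially continuous. Also $\phi(x,y)=\sum_t\phi(x_t,y_t)\ge c\|x-y\|^2$ by Lemma 2.1. The constant $c$ is the best one. Indeed, for $y=(1,1,0,\dots)$ and $x=(1+r,1-r,0,\dots)$ in a single block, $\phi(x,y)/\|x-y\|^2\to p-1$ as $r\to0$.

Define

$$\omega(x,y)=\frac14\sum_t\sum_{i,j\in I}\operatorname{sgn}(i-j)\,x_{t,i}\,y_{t,j}.$$

Since $k\le1+1/c$, Hölder's inequality gives $\|x_t\|_1\le2^{kc/(1+c)}\|x_t\|_p\le2\|x_t\|_p$. By the Cauchy–Schwarz inequality, $\omega$ has norm at most 1.

Given $N$, let $M=\lceil2000cN\rceil$. For $\sigma\in I^M$, put

$$u_\sigma=M^{-1/2}\sum_{j=1}^Me_{\sigma_1\cdots\sigma_{j-1},\,\sigma_j}.$$

These are $2^{kM}\ge2^{2000N}$ unit vectors. For $\sigma\ne\tau$, only the block indexed by their longest common prefix contributes to $\omega(u_\sigma,u_\tau)$. Hence $\omega(u_\sigma,u_\tau)=1/(4M)$ when $\sigma$ follows $\tau$ lexicographically. Thus (4.3) holds with $\theta=1/(4M)$ and $\eta=0$, and $\mathcal E_N(\omega)\ge1/(1440M)$. The claim follows from $M\le2001\max\{1,cN\}$. □

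If 2-uniform convexity is weakened, the rate $1/N$ itself can be lost.

**Theorem 4.5.** *Let $2<q<\infty$.*

i. *If $E$ is $q$-uniformly convex, $\mu$ is as in Lemma 2.2 and $f$ satisfies Condition M, then $\mathcal E_N(f)\le(2+1/\mu)LN^{-2/q}$ for all $N\ge1$.*

ii. *There are a $q$-uniformly convex, uniformly smooth space and a skew bilinear form $\omega$ on it of norm at most 1 such that $\mathcal E_N(\omega)\ge10^{-6}N^{-2/q}$ for all $N\ge1$.*

*Proof.* i. Let $n=\lceil N/2\rceil$ and $\rho=n^{-1/q}$. Run Algorithm 3.2 with $\psi=\|\cdot\|^q$ and $\lambda=2\mu\rho^{q-2}/L$. Considering the cases $r\le\rho$ and $r\ge\rho$ separately, we see that

$$\tfrac{\lambda L}2r^2-\mu r^q\le\mu\rho^q=\mu/n\quad\text{for all }r\ge0 .$$

By (4.1), (M2) and Lemma 2.2, it follows that $\lambda f(z,y_i)\le D(z,x_i)-D(z,x_{i+1})+2\mu/n$. Since $D(z,x_1)\le1$,

$$G(\bar y_n)\le\frac{1+2\mu}{\lambda n}=\Big(1+\frac1{2\mu}\Big)Ln^{-2/q}\le\Big(2+\frac1\mu\Big)LN^{-2/q}.$$

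ii. Let $\mathcal T$ be the set of nonempty finite binary words. For $\sigma\in\mathcal T$, let $\chi_\sigma$ be the indicator function of the set of nonempty prefixes of $\sigma$. With complex scalars, put $X_1=\ell_2(\mathcal T)$. Let $X_0$ be the space of sums $x=\sum_\sigma\alpha_\sigma\chi_\sigma$ with $\alpha\in\ell_1(\mathcal T)$, normed by $\|\alpha\|_1$. The coefficients are unique, since $\alpha_t=x_t-x_{t0}-x_{t1}$. Both spaces embed continuously in $\ell_\infty(\mathcal T)$. Let $E=[X_0,X_1]_{2/q}$, regarded as a real space.

The map $(x,y)\mapsto(x+y,x-y)$ has norm 1 from $\ell^2_1(X_0)$ to $\ell_\infty^2(X_0)$, and norm $\sqrt2$ on $\ell_2^2(X_1)$. With $q'=q/(q-1)$, Lemma 2.3 iii gives

$$\Big(\frac{\|x+y\|^q+\|x-y\|^q}2\Big)^{1/q}\le\big(\|x\|^{q'}+\|y\|^{q'}\big)^{1/q'}\quad\text{in }E.$$

For unit vectors $x,y$, this yields $\|x+y\|^q+\|x-y\|^q\le2^q$, so $E$ is $q$-uniformly convex. It also yields $\frac12(\|x+ry\|+\|x-ry\|)\le(1+r^{q'})^{1/q'}=1+o(r)$ as $r\downarrow0$, so $E$ is uniformly smooth.

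Consider

$$\Omega(x,y)=\sum_t(x_{t1}y_{t0}-x_{t0}y_{t1}),$$

where $t$ runs over all binary words, including the empty one. This form has norm 1 on $X_1$. For $x=\chi_\sigma$ and $y=\chi_\tau$, at most one product in the series is nonzero. So the series converges absolutely on $X_0$, and $\Omega$ has norm at most 1 there. By Lemma 2.3 ii, $\omega=\operatorname{Re}\Omega$ extends to a skew form of norm at most 1 on $E$.

Let $M=2000N$. By Lemma 2.3 i, the $2^M$ vectors $u_\sigma=M^{-1/q}\chi_\sigma$ with $|\sigma|=M$ lie in $B_E$. They satisfy $\omega(u_\sigma,u_\tau)=M^{-2/q}$ when $\sigma$ follows $\tau$ lexicographically. Proposition 4.3 gives $\mathcal E_N(\omega)\ge M^{-2/q}/360\ge10^{-6}N^{-2/q}$. □

The last theorem applies to every space and to each individual linear monotone operator.

**Theorem 4.6.** *Let $E$ be a real Banach space, let $A:E\to E^*$ be bounded, linear and monotone, and put $f_A(x,y)=\langle Ax,y-x\rangle$.*

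i. *If $A$ is uniformly convexifying, then $\mathcal E_N(f_A)\to0$.*

ii. *If $A$ is not uniformly convexifying, then $\inf_N\mathcal E_N(f_A)>0$.*

*Proof.* We may assume $A\ne0$. Condition M holds with $L=\|A\|$.

i. Let $|\cdot|$ be the norm from the definition, let $\psi=|\cdot|^2$, and fix $\varepsilon>0$. We claim that there is $\delta>0$ such that

$$\psi(x)+\psi(y)-2\psi\big(\tfrac{x+y}2\big)\ge\delta\quad\text{whenever }x,y\in B_E\text{ and }\|Ax-Ay\|\ge\varepsilon. \tag{4.7}$$

Otherwise the left side tends to zero along a sequence of such pairs. It is at least $\frac12(|x|-|y|)^2$, so along a subsequence $|x|$, $|y|$ and $|x+y|/2$ have a common limit. This limit is positive, because $\|Ax-Ay\|\ge\varepsilon$. The normalized pairs then contradict the choice of $|\cdot|$.

For $\xi\in\partial\psi(x)$ we have $\langle\xi,y-x\rangle\le2\psi(\frac{x+y}2)-2\psi(x)$. Hence $D(y,x)$ is at least the left side of (4.7).

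Run Algorithm 3.2 with $\lambda=\delta/(4\|A\|)$. All iterates lie in $B_E$, and

$$\Gamma_n=\langle Ax_n-Ay_n,x_{n+1}-y_n\rangle\le2\|Ax_n-Ay_n\|\le4\|A\| .$$

If $\|Ax_n-Ay_n\|\ge\varepsilon$, then $\lambda\Gamma_n\le\delta\le D(y_n,x_n)$. Otherwise $\Gamma_n\le2\varepsilon$. By (4.1) and (3.1),

$$G(\bar y_n)\le2\varepsilon+\frac{\sup_{B_E}\psi}{\lambda n}$$

for every admissible $C$. Since $\varepsilon$ is arbitrary, this proves i.

ii. By Lemma 2.4, some ultrapower of $A$ is not weakly compact. Let $F$ be the corresponding ultrapower of $E$. The ultrapower of $E^*$ embeds isometrically in $F^*$, so we obtain a monotone operator $T:F\to F^*$ that is not weakly compact. Write

$$\langle Tx,z\rangle=S(x,z)+\omega(x,z),$$

with $S$ symmetric and $\omega$ skew. We use the same letters for the symmetric and skew parts of $A$. The form $S$ is positive semidefinite, so $S(x,z)=\langle Qx,Qz\rangle_H$ for a bounded linear map $Q$ from $F$ into a Hilbert space $H$.

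Fix a free ultrafilter on $\mathbb N$, and take limits along it. For bounded sequences $x=\{x_i\}$ and $z=\{z_j\}$ in $F$, put

$$\Delta(x,z)=\lim_j\lim_i\omega(x_i,z_j)-\lim_i\lim_j\omega(x_i,z_j).$$

The form $\Delta$ is bilinear, and it is symmetric because $\omega$ is skew. The two iterated limits of $S(x_i,z_j)$ agree, since both equal the inner product of the weak limits of $Qx_i$ and $Qz_j$. So Lemma 2.5 shows that $\Delta(x,z)\ne0$ for some sequences $x,z$ in $B_F$. By polarization, one of the sequences $v=(x\pm z)/2$ has $\Delta(v,v)\neq0$. Thus

$$\theta:=\lim_j\lim_i\omega(v_i,v_j)=\tfrac12\Delta(v,v)\ne0 .$$

Fix $N\ge1$ and $\eta>0$, and put $\gamma_j=\lim_i\omega(v_i,v_j)$. Choose $j_1<j_2<\cdots$ inductively so that

$$|\gamma_{j_r}-\theta|<\eta/2\qquad\text{and}\qquad|\omega(v_{j_r},v_{j_s})-\gamma_{j_s}|<\eta/2\quad(s<r).$$

This is possible because, at each step, the suitable indices form a member of the ultrafilter. Pass to a further subsequence along which $Qv_{j_r}$ converges weakly. By Mazur's lemma, there are convex combinations $u_1,u_2,\dots$ of successive disjoint finite blocks of this subsequence such that $Qu_i$ converges in norm. After discarding finitely many of them, we have

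$$|\omega(u_i,u_j)-\theta|<\eta\quad\text{and}\quad S(u_i-u_j,u_i-u_j)<\eta^2\qquad(i>j). \tag{4.8}$$

Keep the first $m=2^{2000N}$ of these vectors, and represent them by families in $B_E$. Now (4.8) consists of finitely many strict inequalities, so it holds at some coordinate of the ultrapower. We may therefore assume that $u_1,\dots,u_m\in B_E$. If $\theta<0$, we reverse their order, which replaces $\theta$ by $|\theta|$.

For $z,x$ in the convex hull of the $u_i$, the Cauchy–Schwarz inequality and (4.8) give $|S(z,x-z)|\le\|A\|^{1/2}\eta$. Since $f_A(z,x)=\omega(z,x)+S(z,x-z)$, Proposition 4.3 applies and yields

$$\mathcal E_N(f_A)\ge\frac{|\theta|}{360}-\big(1+\|A\|^{1/2}\big)\eta .$$

The number $\theta$ depends neither on $\eta$ nor on $N$. Hence $\mathcal E_N(f_A)\ge|\theta|/360$ for all $N$. □

## 5. APPLICATIONS

Let $A:E\to E^*$ be monotone and $L$-Lipschitz. The variational inequality

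$$\text{find }\bar x\in C\text{ with }\langle A\bar x,z-\bar x\rangle\ge0\text{ for all }z\in C \tag{5.1}$$

is EP (1.1) for $f_A(x,y)=\langle Ax,y-x\rangle$, which satisfies Condition M. The queries of Algorithm 3.1 are then generalized projections onto $C$. By Theorem 4.4, for admissible $C$ and $0<\varepsilon<10^{-7}L$, the algorithm reaches gap $\varepsilon$ with $O(L/(c\varepsilon))$ projections. In $E_c$, every method needs this many subproblems up to an absolute factor, even for one fixed skew linear operator.

Applied to the saddle operator of the duality pairing, our results characterize the superreflexive spaces, that is, those with an equivalent uniformly convex norm.

**Corollary 5.1.** *Let $X$ be a real Banach space, let $E=X\oplus_2X^*$, and let*

$$f\big((x,x^*),(y,y^*)\big)=\langle x^*,y\rangle-\langle y^*,x\rangle .$$

*If $X$ is superreflexive, then $\mathcal E_N(f)=O(N^{-\alpha})$ for some $\alpha>0$. Otherwise $\inf_N\mathcal E_N(f)>0$.*

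*Proof.* If $X$ is superreflexive, then so is $E$, and $E$ has an equivalent $q$-uniformly convex norm for some $q>2$; see [30]. Scale this norm so that its unit ball contains $B_E$, and apply Theorem 4.5 i.

For the second claim, $f=f_A$ for the isometric embedding $A(x,x^*)=(x^*,-x)$. If $A$ is uniformly convexifying, the norm in the definition is uniformly convex, so $X$ is superreflexive. The claim now follows from Theorem 4.6 ii. □

**Example 5.2.** On $\ell_1^m$, $m\ge2$, let $\omega(x,y)=\sum_{i,j}\operatorname{sgn}(i-j)x_iy_j$. Proposition 4.3, applied to the unit vectors, gives $\mathcal E_N(\omega)\ge1/360$ for $N\le(\log_2m)/2000$. For $p=1+1/\log_2m$, the form has norm at most 4 on $\ell_p^m$, whose unit ball contains that of $\ell_1^m$. So Theorem 4.4 i gives $\mathcal E_N(\omega)\le144(\log_2m)/N$.

For any fixed accuracy below $1/360$, the number of subproblems needed therefore has order $\log m$. For the same form on $\ell_1$, no fixed number suffices.

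**Remark 5.3.** The lower bounds for skew forms of norm at most 1 do not depend on exact feasibility of the output. One more query replaces $\hat x$ by a nearest point of $C$ and increases the gap by at most $\operatorname{dist}(\hat x,C)$. So these bounds also hold for the error $G(\hat x)+\operatorname{dist}(\hat x,C)$, with $N+1$ in place of $N$.

**Remark 5.4.** Our examples are monotone, so the lower bounds apply to the pseudomonotone class of [7]. The upper bounds use monotonicity. Theorems 4.4 ii and 4.5 ii concern the spaces constructed in their proofs, and we have not determined the optimal dependence on $p$ in $L_p$ itself.
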